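\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\KCE}{\mathrm{KCE}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The price of calibration for Gaussian predictive models\\ under additive noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

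\begin{document}
\maketitle

\begin{abstract}
Probabilistic regression models often predict normal distributions, and kernel
calibration errors are used to test and to train them. If the target is a
function of the features plus independent non-Gaussian noise, no such model is
calibrated. In this paper, we determine how close to calibration it can get. We
consider noise in $\R^d$ with regular, exponentially bounded tails whose moment
generating function has a complex zero or a singularity. This includes Laplace
noise and all sub-Gaussian noise that is not normal. Two explicit constants
$\kappa_1\le\kappa_2\le2\kappa_1$ give the exact exponents as the predicted
variance $v$ grows. The expected calibration error is at least
$e^{-(\kappa_1+o(1))v}$. So is the kernel calibration error with a
Laplacian--Gaussian product kernel, if the predicted means have size $e^{o(v)}$.
The bound is attained if the signal has a Gaussian component of variance $v$ and
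the features contain independent randomness. For scalar targets, an expected
calibration error of $\delta$ then costs a mean squared error of
$(1+o(1))\log(1/\delta)/\kappa_1$. Under the same conditions, rejecting every
Gaussian model of variance $v$ takes $e^{(2\kappa_1+o(1))v}$ samples with the
kernel test of Widmann, Lindsten, and Zachariah, and $e^{(\kappa_2+o(1))v}$
samples with the best possible test. On these problems the exponent of the kernel
test can therefore be at most halved. It is optimal for uniform noise and twice
the optimum for Laplace noise.
\end{abstract}

\section{Introduction}

We study probabilistic models for a target $Y\in\R^d$ that depends on a feature
$X$ through
\begin{equation}\label{eq:data}
    Y=f(X)+\epsilon,\qquad \epsilon\sim Q \text{ independent of } X.
\end{equation}
A \emph{Gaussian model} assigns to the feature a normal distribution
$P_X=\mathcal N(m_X,\Sigma_X)$, where $m_X$ and $\Sigma_X$ are arbitrary
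measurable functions of $X$. Such models are used routinely, also when there is no
reason to believe that the noise is normal. One may still hope that their
predictions are reliable in the following sense.

\begin{definition}[\citealp{Song2019,Widmann2021}]
    A model is \emph{calibrated} if $\Prob(Y|P_X)=P_X$ almost surely. Its
    expected calibration error with respect to the total variation distance is
    $\ECE\coloneqq\Exp\,\TV\big(\Prob(Y|P_X),P_X\big)$.
\end{definition}

\citet{Widmann2021} made this notion testable for general targets. They draw
$Z_X\sim P_X$, measure the discrepancy between the laws of $(P_X,Y)$ and
$(P_X,Z_X)$ by a kernel calibration error (KCE), and apply the resulting tests to
Gaussian models and their ensembles. They close with two suggestions: the tests
might be made more powerful, and the KCE might serve as an objective for improving
calibration. They also point to a possible trade-off between calibration and
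accuracy. Later work has developed further kernel tests \citep{Glaser2023} and
kernel training objectives \citep{Marx2023}. We ask how far the two suggestions
can be taken for Gaussian models.

In classification, calibration is free at the population level. Replacing $P_X$ by
$\Prob(Y|P_X)$ gives a calibrated classifier and does not worsen any proper score
\citep{Broecker2009}. Accordingly, results on optimal tests \citep{Lee2023} and on
the distance to calibration \citep{Blasiok2023} concern model classes that contain
calibrated models. In regression, the same replacement leaves the Gaussian family.
Given $P_X$, the target in \eqref{eq:data} is still a sum of two independent
terms. By the decomposition theorem of \citet{Cramer1936}, such a sum is normal
only if both terms are. Hence no Gaussian model is calibrated unless $Q$ is normal.

A model can, however, hide the shape of the noise. If it issues the same
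prediction for features with different values of $f(X)$, its residual $Y-m_X$ has
a law of the form $\nu*Q$, which may be nearly normal. This increases the variance.
The principle of maximizing sharpness subject to calibration \citep{Gneiting2007}
thus leads to a quantitative question: how close can $\nu*Q$ be to a normal
distribution of variance $v$?

Two lines of work give partial answers. The stability of Cram\'er's theorem was
studied by Sapogov, Senatov, Chistyakov, and Golinskii, whose estimates are
collected by \citet[Section~2]{Bobkov2016}. These estimates are uniform in $Q$. For
a fixed non-normal $Q$ with finite variance on the line, they bound the distance
from below by $\exp(-O(v\log^2v))$. In the other direction, \citet{Lou2024}
transform Laplace, Erlang, and uniform location families into Gaussian ones with
an error that is exponentially small in $v$.

Our \emph{main technical result} is the exact exponent, in total variation and in
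Hellinger distance, for every noise with regular light tails in every dimension
(Theorem~\ref{thm:deconv}). It is determined by the complex zeros and the
singularities of the moment generating function. From it we obtain lower bounds on
the ECE and the KCE of Gaussian models, and models that attain these bounds when
the signal is sufficiently spread out (Theorems~\ref{thm:ece} and~\ref{thm:kce}).
In the same setting we find the exponent of the number of samples needed to reject
every Gaussian model of a given variance, both for the kernel test and for the best
of \emph{all} calibration tests (Theorem~\ref{thm:tests}). The proofs are in the
appendix.

\section{Calibration error: A deconvolution problem}

Let $\gamma_v\coloneqq\mathcal N(0,v\Id)$. For probability measures with densities
$p,q$ with respect to a common measure, we write $\TV=\frac12\int|p-q|$ and
$H^2=\int(\sqrt p-\sqrt q)^2$, so that $H^2\le2\TV\le2H$. A distance between random
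variables means the distance between their laws. We study
\begin{equation*}
    D_1(v)\coloneqq\inf_\nu\TV(\nu*Q,\gamma_v)\qquad\text{and}\qquad
    D_2(v)\coloneqq\inf_\nu H^2(\nu*Q,\gamma_v),
\end{equation*}
where $\nu$ ranges over all probability measures on $\R^d$. We assume throughout:
\begin{itemize}
    \item[(N1)] For every unit vector $\theta$, the limit
    $\lambda(\theta)\coloneqq\lim_{x\to\infty}-x^{-1}\log\Prob(\theta\cdot\epsilon\ge x)$
    exists in $(0,\infty]$.
\end{itemize}
This holds for all sub-Gaussian and all log-concave distributions. Let
$\rho\coloneqq\inf_\theta\lambda(\theta)$. Then $\rho>0$, and the moment generating
function $M(z)\coloneqq\Exp e^{z\cdot\epsilon}$ is holomorphic on
$\{z\in\mathbb C^d:|\re z|<\rho\}$. Here $|\cdot|$ is the Euclidean norm and the dot
product is bilinear.

\begin{definition}
    For $z=a+ib$ with $a,b\in\R^d$, let
    \begin{equation*}
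        I_1(z)\coloneqq\tfrac12(|a|+|b|)^2\qquad\text{and}\qquad
        I_2(z)\coloneqq\tfrac12(|a|+|b|)^2+\tfrac12(|b|-|a|)_+^2 .
    \end{equation*}
    The \emph{exponents} of the noise are
    \begin{equation*}
        \kappa_j\coloneqq\min\Big\{\rho^2/2,\ \inf\big\{I_j(z):|\re z|<\rho,\ M(z)=0\big\}\Big\},\qquad j=1,2.
    \end{equation*}
\end{definition}

We have $0<\kappa_1\le\kappa_2\le2\kappa_1\le\infty$. Note that $I_2(z)=|z|^2$ if
$|a|\le|b|$, and $I_2(z)=I_1(z)$ otherwise.

\begin{theorem}\label{thm:deconv}
    Assume \textup{(N1)}. For $j=1,2$,
    \begin{equation*}
        \lim_{v\to\infty}-\frac1v\log D_j(v)=\kappa_j .
    \end{equation*}
    If $\kappa_j<\infty$, the limit is unchanged when $\nu$ is required to be
    supported on $\{|x|\le\sqrt{2\kappa_j}\,v\}$.
\end{theorem}

The following picture explains the sum $|a|+|b|$. Tilting $\gamma_v$ by
$e^{a\cdot y}$ moves its centre to $av$, and the tilted law has a Fourier
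coefficient of modulus $e^{-v|b|^2/2}$ at frequency $b$. A zero of $M$ at $a+ib$
requires this coefficient to be cancelled. The tilted law has just enough mass for
that at distance $|b|v$ from its centre. The defect can thus be pushed out to
$|y|=(|a|+|b|)v$, where $\gamma_v$ has mass about $e^{-vI_1(z)}$.

For absolutely continuous $Q$, the quantity $D_1(v)$ is also Le Cam's deficiency of
the location family of $Q$ with respect to that of $\gamma_v$
\citep{Torgersen1972}. Theorem~\ref{thm:deconv} therefore gives the optimal
exponent for reductions of the kind studied by \citet{Lou2024} when the target is
Gaussian and the location is unrestricted. Like them, we truncate a signed solution
of the deconvolution problem. The use of zeros as an obstruction to normality goes
back to Cram\'er's proof; see \citet{Zhang2026} for a recent instance in another
problem.

In the remaining results of the main text we also assume:
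\begin{itemize}
    \item[(N2)] $\kappa_1<\infty$, i.e., $M$ is not an entire function without zeros.
\end{itemize}
This holds if $\rho<\infty$. By Hadamard's factorization theorem it also holds for
every sub-Gaussian noise that is not normal. It fails for Poisson noise.

\begin{definition}
    A Gaussian model is \emph{$v$-sharp} if $\Prob(\Sigma_X\preceq v\Id)\ge1/2$.
    Problem \eqref{eq:data} is \emph{$v$-rich} if $f(X)$ has law $\mu*\gamma_v$ for
    some probability measure $\mu$, and some function of $X$ is uniform on $[0,1]$
    and independent of $f(X)$.
\end{definition}

For instance, a linear problem $f(X)=BX$ with standard normal $X$ of dimension
greater than $d$ is $v$-rich if $BB^{\mathsf T}\succeq v\Id$. Richness is used only
to construct models.

\begin{lemma}\label{lem:reduction}
    \textup{(a)} Every Gaussian model satisfies
    $\ECE\ge\Prob(\Sigma_X\preceq v\Id)\,D_1(v)$ for all $v>0$.

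    \textup{(b)} If the problem is $v$-rich, then for every $\nu$ there is a model
    $P_X=\mathcal N(m_X,v\Id)$ such that $f(X)-m_X$ lies in the support of $\nu$ and
    \begin{equation*}
        \Delta\big((P_X,Y),(P_X,Z_X)\big)\le3\Delta(\nu*Q,\gamma_v)\qquad\text{for }\Delta\in\{\TV,H\}.
    \end{equation*}
\end{lemma}

In all asymptotic statements $d$ and $Q$ are fixed. The function $f$, the law of
$X$, and the model may vary.

\begin{theorem}\label{thm:ece}
    Assume \textup{(N1)} and \textup{(N2)}, and let $v\to\infty$.
    \begin{itemize}
        \item[\textup{(a)}] Every $v$-sharp Gaussian model has $\ECE\ge e^{-(\kappa_1+o(1))v}$.
        \item[\textup{(b)}] Every $v$-rich problem has a model $\mathcal N(m_X,v\Id)$ with
        $\ECE\le e^{-(\kappa_1-o(1))v}$. It satisfies $|m_X-f(X)|\le\sqrt{2\kappa_1}\,v$,
        and its mean squared error is $\MSE\coloneqq\Exp|Y-m_X|^2=dv+o(1)$.
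    \end{itemize}
    The $o(1)$ terms depend only on $Q$ and $v$.
\end{theorem}

\begin{corollary}\label{cor:mse}
    Assume \textup{(N1)}, \textup{(N2)}, and $d=1$. Let $\delta\to0$ and
    $v_\delta\coloneqq\log(1/\delta)/\kappa_1$. Every Gaussian model with
    $\ECE\le\delta$ has $\MSE\ge(1-o(1))v_\delta$. If the problem is
    $2v_\delta$-rich, some Gaussian model has $\ECE\le\delta$ and
    $\MSE\le(1+o(1))v_\delta$.
\end{corollary}

The regression function has mean squared error equal to the variance of the noise.
Calibration within the Gaussian family therefore costs an unbounded factor in
accuracy, whatever the architecture, the training objective, or the amount of data.

\section{Kernel calibration error}

We use the kernel
\begin{equation}\label{eq:kernel}
    k\big((p,y),(p',y')\big)=\exp\big(-|\phi(p)-\phi(p')|\big)\exp\big(-|y-y'|^2/2\big),
    \qquad\phi\big(\mathcal N(m,\Sigma)\big)=(m,\Sigma^{1/2}),
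\end{equation}
with the Frobenius norm on matrices. For commuting covariances,
$|\phi(p)-\phi(p')|$ is the 2-Wasserstein distance, and $k$ is the kernel in the
experiments of \citet{Widmann2021}. With $\mathcal H$ its reproducing kernel Hilbert
space,
\begin{equation*}
    \KCE\coloneqq\sup_{\|g\|_{\mathcal H}\le1}\big|\Exp g(P_X,Y)-\Exp g(P_X,Z_X)\big| .
\end{equation*}

\subsection{Lower bound}

Functions in the unit ball of $\mathcal H$ are bounded by one, so $\KCE\le2\,\ECE$.
In general the KCE can be much smaller than the ECE. In particular, the first
factor in \eqref{eq:kernel} makes it small whenever the predictions are widely
scattered. To exclude this effect, we call a family of models \emph{moderate} if
$\Exp|m_X|\le e^{o(v)}$.

\begin{theorem}\label{thm:kce}
    Assume \textup{(N1)} and \textup{(N2)}. Moderate $v$-sharp Gaussian models have
    $\KCE\ge e^{-(\kappa_1+o(1))v}$ as $v\to\infty$.
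\end{theorem}

For $v$-rich problems with $\Exp|f(X)|\le e^{o(v)}$, the models of
Theorem~\ref{thm:ece}(b) are moderate and attain this bound. Hence minimizing the
KCE in place of the ECE leads to the same exponent.

\subsection{Calibration tests}

A \emph{calibration test} is a possibly randomized decision based on $n$
independent copies $(P_{X_i},Y_i)$ of $(P_X,Y)$. It has level $\alpha$ if it rejects
with probability at most $\alpha$ whenever the Gaussian model is calibrated, for any
law of $(X,Y)$.

We compare arbitrary tests with the quadratic-time test of \citet{Widmann2021}. Let
\begin{equation}\label{eq:statistic}
    \xi_i\coloneqq k\big((P_{X_i},Y_i),\cdot\big)-\Exp_{Z\sim P_{X_i}}k\big((P_{X_i},Z),\cdot\big)
    \qquad\text{and}\qquad
    T_n\coloneqq\frac1{n-1}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle_{\mathcal H}.
\end{equation}
In their notation $T_n=n\widehat{\mathrm{SKCE}}_{k,n}$. The bootstrap statistic $T_n^*$
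of \citet{Arcones1992} is computed in the same way from $n$ draws with replacement
from the centred vectors $\xi_i-\bar\xi$. The \emph{kernel test} rejects if $T_n$
exceeds the $(1-\alpha)$-quantile of $T_n^*$ given the data.

Under (N2) every Gaussian model is uncalibrated and ought to be rejected. The next
theorem says how many samples this takes.

\begin{theorem}\label{thm:tests}
    Assume \textup{(N1)} and \textup{(N2)}. Fix $\alpha\in(0,1)$ and $c>0$, let
    $n=\lceil e^{cv}\rceil$, and let $v\to\infty$.
    \begin{itemize}
        \item[\textup{(a)}] If $c>\kappa_2$, the histogram test of
        Appendix~\ref{app:histogram} rejects $v$-sharp Gaussian models with
        probability tending to one. It has level $\alpha$ for all $n\ge2$ and does not
        depend on $Q$, $f$, or $v$.
        \item[\textup{(b)}] If $c<\kappa_2$, then $v$-rich problems have models
        $\mathcal N(m_X,v\Id)$ that every test of level $\alpha$ rejects with
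        probability at most $\alpha+o(1)$.
        \item[\textup{(c)}] If $c>2\kappa_1$, the kernel test rejects moderate
        $v$-sharp Gaussian models with probability tending to one.
        \item[\textup{(d)}] If $c<2\kappa_1$, then $v$-rich problems with
        $\Exp|f(X)|\le e^{o(v)}$ have moderate models $\mathcal N(m_X,v\Id)$ that the
        kernel test rejects with probability $\alpha+o(1)$.
    \end{itemize}
    If $\Exp|f(X)|\le e^{o(v)}$, the models in \textup{(b)} are moderate as well.
\end{theorem}

Thus where the kernel test needs $N$ samples on these problems, the best test needs
$N^{\kappa_2/(2\kappa_1)+o(1)}$, and the exponent lies in $[1/2,1]$. Tests with a
fixed kernel are known to be suboptimal for certain smoothness classes
\citep{Balasubramanian2021,Hagrass2024}. Here no smoothness is assumed. The
alternatives are generated by the choice of the model, and the loss is an explicit
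function of the noise.

\section{Alternative approaches}

Temperature scaling, as generalized by \citet{Widmann2021}, rescales $\Sigma_X$ and
keeps $m_X$. If $m_X=f(X)$, the residual has law $Q$ given the prediction. The ECE is
then at least the distance from $Q$ to the normal family, for every temperature.
Blurring the residual with Gaussian noise reduces this distance, but only
polynomially in $v$ for uniform and Laplace noise
\citep[Proposition~1]{Lou2024}.

Another approach is to predict mixtures, as ensembles do. For uniform noise and a
common variance we can quantify the gain: $K$ components multiply the exponent
$\kappa_1=\pi^2/2$ by $K^2$.

\begin{proposition}\label{prop:ensemble}
    Let $Q$ be uniform on $[-1,1]$ and fix $K\ge1$. Every model that predicts
    mixtures of at most $K$ normal distributions of variance $v$ has
    $\ECE\ge e^{-\pi^2K^2v/2}/(2K)$. For $v$-rich problems, some such model with equal
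    weights has $\ECE\le e^{-(\pi^2K^2/2-o(1))v}$ as $v\to\infty$.
\end{proposition}

\section{Examples}

Table~\ref{tab:examples} lists the exponents of some scalar noise distributions.
Uniform noise has its zeros at the non-zero multiples of $i\pi$, and the kernel test
has the optimal exponent. Laplace and logistic noise have $\rho=1$ and no zeros. For
them the kernel test needs the square of the optimal number of samples, up to a
factor $e^{o(v)}$.

The mixture $(1-w)\mathcal N(0,s^2)+w\mathcal N(1,s^2)$ has its zeros at
$\tau+(2l+1)i\pi$, $l\in\mathbb Z$, where $\tau=\log((1-w)/w)$. As $\tau$ increases
from $0$ to $\pi$, the ratio $\kappa_2/(2\kappa_1)$ takes every value from $1$ to
$1/2$. Hence every degree of improvement that Theorem~\ref{thm:tests} allows does
occur.

\begin{table}[ht]
    \centering
    \begin{tabular}{llccc}
        \toprule
        Noise & $M(z)$ & Error: $\kappa_1$ & Kernel test: $2\kappa_1$ & Best test: $\kappa_2$\\
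        \midrule
        Uniform on $[-1,1]$ & $\sinh(z)/z$ & $\pi^2/2$ & $\pi^2$ & $\pi^2$\\
        Laplace & $1/(1-z^2)$ & $1/2$ & $1$ & $1/2$\\
        Logistic & $\pi z/\sin(\pi z)$ & $1/2$ & $1$ & $1/2$\\
        Mixture, $0\le\tau\le\pi$ & $e^{s^2z^2/2}(1-w+we^z)$ & $(\tau+\pi)^2/2$ & $(\tau+\pi)^2$ & $\tau^2+\pi^2$\\
        \bottomrule
    \end{tabular}
    \caption{Exponents of the smallest calibration error and of the required sample sizes.}
    \label{tab:examples}
\end{table}

\section{Conclusion}

For additive noise satisfying (N1) and (N2), we bounded how well a Gaussian model of
given sharpness can be calibrated, and showed that the exponent is exact for rich
problems. The same analysis gives the exact exponents of the kernel test and of the
best calibration test.

The results have three limits. They rely on noise that is independent of the
features. They identify exponents as $v\to\infty$ and leave subexponential factors
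open. Finally, the models that attain the bounds are built from $f$ and $Q$. It
would be interesting to know whether training with a calibration penalty finds such
models, since the resulting decrease of the KCE would reflect a loss of information
about the target.

\begin{thebibliography}{99}
\small
\bibitem[Arcones and Gin\'e(1992)]{Arcones1992}
M.~A. Arcones and E.~Gin\'e. On the bootstrap of $U$ and $V$ statistics.
\emph{Annals of Statistics}, 20, 1992.
\bibitem[Balasubramanian et~al.(2021)]{Balasubramanian2021}
K.~Balasubramanian, T.~Li, and M.~Yuan. On the optimality of kernel-embedding based
goodness-of-fit tests. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[B{\l}asiok et~al.(2023)]{Blasiok2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from
calibration. In \emph{STOC}, 2023.
\bibitem[Bobkov et~al.(2016)]{Bobkov2016}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze. Regularized distributions and entropic
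stability of Cramer's characterization of the normal law. \emph{Stochastic Processes
and their Applications}, 126:3865--3887, 2016.
\bibitem[Br\"ocker(2009)]{Broecker2009}
J.~Br\"ocker. Reliability, sufficiency, and the decomposition of proper scores.
\emph{Quarterly Journal of the Royal Meteorological Society}, 135, 2009.
\bibitem[Cram\'er(1936)]{Cramer1936}
H.~Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion.
\emph{Mathematische Zeitschrift}, 41, 1936.
\bibitem[Freeman and Tukey(1950)]{Freeman1950}
M.~F. Freeman and J.~W. Tukey. Transformations related to the angular and the square
root. \emph{Annals of Mathematical Statistics}, 21, 1950.
\bibitem[Glaser et~al.(2023)]{Glaser2023}
P.~Glaser, D.~Widmann, F.~Lindsten, and A.~Gretton. Fast and scalable score-based kernel
calibration tests. In \emph{UAI}, 2023.
\bibitem[Gneiting et~al.(2007)]{Gneiting2007}
T.~Gneiting, F.~Balabdaoui, and A.~E. Raftery. Probabilistic forecasts, calibration and
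sharpness. \emph{Journal of the Royal Statistical Society B}, 69, 2007.
\bibitem[Hagrass et~al.(2024)]{Hagrass2024}
O.~Hagrass, B.~K. Sriperumbudur, and B.~Li. Spectral regularized kernel two-sample
tests. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Lee et~al.(2023)]{Lee2023}
D.~Lee, X.~Huang, H.~Hassani, and E.~Dobriban. T-Cal: An optimal test for the calibration
of predictive models. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem[Lou et~al.(2024)]{Lou2024}
M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some
statistical models. arXiv:2402.07717, 2024.
\bibitem[Marx et~al.(2023)]{Marx2023}
C.~Marx, S.~Zalouk, and S.~Ermon. Calibration by distribution matching: Trainable kernel
calibration metrics. In \emph{NeurIPS}, 2023.
\bibitem[Song et~al.(2019)]{Song2019}
H.~Song, T.~Diethe, M.~Kull, and P.~Flach. Distribution calibration for regression. In
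\emph{ICML}, 2019.
\bibitem[Torgersen(1972)]{Torgersen1972}
E.~N. Torgersen. Comparison of translation experiments. \emph{Annals of Mathematical
Statistics}, 43, 1972.
\bibitem[Wendland(2005)]{Wendland2005}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Widmann et~al.(2021)]{Widmann2021}
D.~Widmann, F.~Lindsten, and D.~Zachariah. Calibration tests beyond classification. In
\emph{ICLR}, 2021. arXiv:2210.13355.
\bibitem[Zhang(2026)]{Zhang2026}
Y.~Zhang. Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity.
arXiv:2609.15048, 2026.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\numberwithin{remark}{section}

\section{Deconvolution}

\subsection{General setting}

We write $\varphi_v$ for the density of $\gamma_v$ and let $G\sim\gamma_v$. Constants
$C$ may depend on $d$, $Q$, and parameters that have been fixed, but not on $v$,
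$\nu$, or the model. Estimates are claimed for sufficiently large $v$.

By (N1), $M$ is finite at small multiples of the positive and negative coordinate
vectors. By convexity it is finite near the origin, and Chernoff's bound gives
$\rho>0$. Moreover, $M(s\theta)<\infty$ for $0\le s<\lambda(\theta)$. Hence $M$ is
holomorphic on $\{|\re z|<\rho\}$ and bounded on $\{|\re z|\le R\}$ for each $R<\rho$.

We use two elementary facts. First, for $0<\beta<\beta'$ there is a finite set
$\Theta$ of unit vectors such that
\begin{equation}\label{eq:net}
    \max_{\theta\in\Theta}\theta\cdot x\ge(\beta/\beta')|x|\qquad\text{for all }x\in\R^d.
\end{equation}
Second, $p\le2q+2(\sqrt p-\sqrt q)^2$. Thus, for random variables $S,S'$ and bounded
$\psi\ge0$,
\begin{equation}\label{eq:transfer}
    \Exp\psi(S)\le2\Exp\psi(S')+2H^2(S,S')\sup\psi .
\end{equation}

\subsection{Lower bounds}

In this subsection $S=U+\epsilon$, where $U\sim\nu$ is independent of $\epsilon$, and
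$H$ and $\TV$ denote the distances between $S$ and $G$.

\begin{lemma}\label{lem:zero}
    If $z=a+ib$ satisfies $|a|+|b|<\rho$ and $M(z)=0$, then
    $D_j(v)\ge e^{-(I_j(z)+o(1))v}$ for $j=1,2$.
\end{lemma}

\begin{proof}
Fix $|b|<\beta<\beta'$ with $|a|+\beta<\rho$, and take $\Theta$ from \eqref{eq:net}.
Let $W\coloneqq\{y:|y-av|\le\beta'v\}$ and
\begin{equation*}
    g(y)\coloneqq e^{z\cdot y}\mathbf 1_W(y),\qquad
    \Psi(y)\coloneqq\sum_{\theta\in\Theta}\exp\big(a\cdot y+\beta\theta\cdot(y-av)-\beta^2v\big).
\end{equation*}
Then $|e^{z\cdot y}|\le\Psi(y)$ for $y\notin W$. Put
\begin{equation*}
    K\coloneqq\sup|g|=e^{v(|a|^2+|a|\beta')},\qquad
    A\coloneqq|\Exp e^{z\cdot G}|=e^{v(|a|^2-|b|^2)/2}.
\end{equation*}
We have $\Exp\Psi(G)=|\Theta|e^{v(|a|^2-\beta^2)/2}=o(A)$, and therefore
$|\Exp g(G)|=(1+o(1))A$.

Since $M(z)=0$, for every $u\in\R^d$
\begin{equation*}
    |\Exp g(u+\epsilon)|=\big|\Exp e^{z\cdot(u+\epsilon)}\mathbf 1_{W^c}(u+\epsilon)\big|
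    \le\Exp\Psi(u+\epsilon)\le C\Psi(u),
\end{equation*}
where we used $M(a+\beta\theta)<\infty$. The left side is also at most $K$. With
probability at least $1/2$, independently of $U$, the noise lies in a fixed ball, and
then $\Psi(U)\le C\Psi(S)$. Hence by \eqref{eq:transfer}
\begin{equation*}
    |\Exp g(S)|\le2\Exp\min\{C\Psi(S),K\}\le C\Exp\Psi(G)+4H^2K .
\end{equation*}
Combining the estimates for $G$ and $S$ gives
\begin{equation}\label{eq:gap}
    A/2\le|\Exp g(G)-\Exp g(S)|+4H^2K .
\end{equation}
The right side is at most $10K\,\TV$. As $\beta'\downarrow|b|$, the exponent
$v^{-1}\log(K/A)$ tends to $I_1(z)$. This proves the claim for $j=1$.

For $j=2$, we use $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$ and the
Cauchy--Schwarz inequality to bound the right side of \eqref{eq:gap} by
$2H(\Exp|g(G)|^2)^{1/2}+5H^2K$. Thus
\begin{equation}\label{eq:hellinger}
    H^2\ge\min\bigg\{\frac A{20K},\frac{A^2}{64\,\Exp|g(G)|^2}\bigg\}.
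\end{equation}
For $s\in[0,1]$ we have $\Exp|g(G)|^2\le K^{1-s}\Exp e^{(1+s)a\cdot G}$. As
$\beta'\downarrow|b|$, the resulting bound on $v^{-1}\log(\Exp|g(G)|^2/A^2)$ tends to
\begin{equation*}
    (1-s)(|a|^2+|a||b|)+\tfrac12(1+s)^2|a|^2-|a|^2+|b|^2 .
\end{equation*}
This equals $I_2(z)$ if we take $s=1$ for $|a|\le|b|$ and $s=|b|/|a|$ otherwise. Since
$I_1\le I_2$, the claim follows from \eqref{eq:hellinger}.
\end{proof}

\begin{lemma}\label{lem:tail}
    If $\lambda\coloneqq\lambda(\theta)<\infty$ for a unit vector $\theta$, then
    $D_j(v)\ge e^{-(\lambda^2/2+o(1))v}$ for $j=1,2$.
\end{lemma}

\begin{proof}
Fix $h>0$ and $\eta\in(0,\lambda)$. Let $F(x)\coloneqq\Prob(\theta\cdot\epsilon\ge x)$
and $s\coloneqq(\lambda+\eta)/(\lambda-\eta)>1$. By (N1),
\begin{equation*}
    C^{-1}e^{-(\lambda+\eta)x_+}\le F(x)\le Ce^{-(\lambda-\eta)x_+}\qquad\text{for all }x\in\R.
\end{equation*}
Hence $F(x+hv)\ge C^{-1}e^{-(\lambda+\eta)hv}F(x)^s$. We set
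$x=\lambda v-\theta\cdot U$, take expectations, and apply Jensen's inequality:
\begin{equation}\label{eq:tails}
    \Prob\big(\theta\cdot S\ge(\lambda+h)v\big)\ge C^{-1}e^{-(\lambda+\eta)hv}\,\Prob(\theta\cdot S\ge\lambda v)^s .
\end{equation}
Suppose that $H^2\le e^{-v(\lambda+h)^2/2}$. By \eqref{eq:transfer}, the left side of
\eqref{eq:tails} is at most $4e^{-v(\lambda+h)^2/2}$, and
$\Prob(\theta\cdot S\ge\lambda v)\ge\frac12\Prob(\theta\cdot G\ge\lambda v)-H^2\ge e^{-v(\lambda^2/2+o(1))}$.
It follows that
\begin{equation*}
    (\lambda+h)^2/2\le(\lambda+\eta)h+s\lambda^2/2+o(1),
\end{equation*}
which is false for small $\eta$ and large $v$. Thus
$2\TV\ge H^2>e^{-v(\lambda+h)^2/2}$ for large $v$ and all $\nu$. Now let $h\downarrow0$.
\end{proof}

\subsection{Upper bounds}

Fix $j\in\{1,2\}$ and $0<R''<R'<R<\sqrt{2\kappa_j}$. Let
\begin{equation*}
    r\coloneqq R/\sqrt2,\qquad\Omega\coloneqq\{z:I_j(z)\le R^2/2\},\qquad
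    B\coloneqq\{x\in\R^d:|x|\le R'v\},\qquad\delta\coloneqq e^{-vR'^2/2}.
\end{equation*}
As a function of $(|a|,|b|)$, $I_j$ is convex and non-decreasing in both arguments.
Hence $\Omega$ is convex. It is also compact, and $1/M$ is holomorphic on a
neighbourhood of it. It contains all real $t$ with $|t|\le R$. In addition, it
contains $\{ib:|b|\le R\}$ if $j=1$, and the complex ball $\{|z|\le r\}$ if $j=2$.

Let $E_x(z)\coloneqq\exp(v\,z\cdot z/2-z\cdot x)$, so that
$\varphi_v(x)=(2\pi)^{-d}\int E_x(a+ib)\dd b$ for every real $a$. For real $t$ with
$|t|\le R'$, put
\begin{equation*}
    (t_0,h)\coloneqq\begin{cases}(0,R)&\text{if }j=1,\\
    \big(t/2,\sqrt{r^2-|t|^2/4}\big)&\text{if }j=2.\end{cases}
\end{equation*}
In both cases $h\ge R/2$, the disc $\{t_0+ib:|b|\le h\}$ lies in $\Omega$, and
$|t-t_0|\le\vartheta h$ with $\vartheta\coloneqq R'/R<1$. Define
\begin{equation*}
    u_t(x)\coloneqq(2\pi)^{-d}\int_{|b|\le h}\frac{E_x(t_0+ib)}{M(t_0+ib)}\dd b .
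\end{equation*}

\begin{lemma}\label{lem:saddle}
    Uniformly in $|t|\le R'$, we have $u_t(vt)/\varphi_v(vt)\to1/M(t)$ as
    $v\to\infty$, and $|u_t(svt)|\le C\varphi_v(vt)$ for all $s\ge1$.
\end{lemma}

\begin{proof}
We deform the disc into a cone with the same boundary and with its apex at the saddle
point $t$. For $0<|b|\le h$ let
\begin{equation*}
    z(b)\coloneqq t+\frac{|b|}h(t_0-t)+ib,\qquad
    J(b)\coloneqq1-i\,\frac{(t_0-t)\cdot b}{h|b|}.
\end{equation*}
Then $|J|\le2$. The point $z(b)$ is a convex combination of $t$ and $t_0+ihb/|b|$, so
the segment from $t_0+ib$ to $z(b)$ lies in $\Omega$. Rotate the coordinates so that
$t$ is parallel to the first axis. Cauchy's theorem in $z_1$, for fixed
$b_2,\dots,b_d$, gives
\begin{equation}\label{eq:deform}
    \int_{|b|\le h}F(t_0+ib)\dd b=\int_{|b|\le h}F(z(b))J(b)\dd b
\end{equation}
for every $F$ that is holomorphic near $\Omega$.

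We have $E_{vt}(z)=e^{-v|t|^2/2}e^{v(z-t)\cdot(z-t)/2}$ and $t\cdot\re z(b)\ge0$. Hence,
for $s\ge1$,
\begin{equation}\label{eq:descent}
    |E_{svt}(z(b))|\le|E_{vt}(z(b))|\le e^{-v|t|^2/2}e^{-v(1-\vartheta^2)|b|^2/2}.
\end{equation}
Integrating this bound proves the second claim.

For the first claim, note that $|1/M(z(b))-1/M(t)|\le C|b|$. By \eqref{eq:descent},
replacing $1/M(z(b))$ with $1/M(t)$ in the deformed integral changes $u_t(vt)$ by at
most $Cv^{-1/2}\varphi_v(vt)$. By \eqref{eq:deform} with $F=E_{vt}$, what remains is
\begin{equation*}
    \frac1{M(t)}\bigg(\varphi_v(vt)-(2\pi)^{-d}\int_{|b|>h}E_{vt}(t_0+ib)\dd b\bigg).
\end{equation*}
For $|b|>h$ the integrand is bounded by the right side of \eqref{eq:descent}, so the
integral is $o(\varphi_v(vt))$.
\end{proof}

For total variation we invert $M$ up to a frequency cut-off. For the Hellinger
distance we use a Gram--Charlier series and the classical device of truncating it near
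its smallest term.

\begin{lemma}\label{lem:signed}
    For large $v$ there is a bounded function $u\colon\R^d\to\R$ such that
    \begin{itemize}
        \item[\textup{(i)}] $0<u\le C\varphi_v$ on $B$, and $|u|\le C\delta$ outside $B$;
        \item[\textup{(ii)}] on $B$, $|u*Q-\varphi_v|\le C\delta$ if $j=1$, and
        $|u*Q-\varphi_v|\le C\sqrt{\delta\varphi_v}$ if $j=2$.
    \end{itemize}
\end{lemma}

\begin{proof}
In both cases we take $u(x)\coloneqq(2\pi)^{-d}\int E_x(ib)T(ib)\dd b$ for a multiplier
$T$ with $T(-ib)=\overline{T(ib)}$. Then $u$ is real and bounded, and by Fubini's
theorem
\begin{equation}\label{eq:error}
    (u*Q-\varphi_v)(x)=(2\pi)^{-d}\int E_x(ib)\big(T(ib)M(ib)-1\big)\dd b .
\end{equation}
Points of $B$ have the form $vt$ with $|t|\le R'$. All other points have the form $svt$
with $|t|=R'$ and $s>1$, and for such $t$ we have $\varphi_v(vt)\le\delta$.

\emph{Case $j=1$.} Let $T(ib)\coloneqq1/M(ib)$ for $|b|\le R$ and $T(ib)\coloneqq0$
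otherwise. Then $u=u_t$ for all $t$. As $M(t)$ is bounded above and below by positive
constants, Lemma~\ref{lem:saddle} gives (i). The modulus of \eqref{eq:error} is at most
$\int_{|b|>R}e^{-v|b|^2/2}\dd b\le C\delta$, which gives (ii).

\emph{Case $j=2$.} Let $N\coloneqq vr^2$, and let $T$ be the sum of the terms of degree
less than $N$ in the Taylor series of $1/M$ at the origin. The function $1/M$ is bounded
and holomorphic on a ball of radius $r'>r$. By Cauchy's estimate on complex lines, its
homogeneous term of degree $l$ is bounded by $C(|z|/r')^l$. Summing geometric series, we
obtain
\begin{equation}\label{eq:taylor}
    \big|T(z)-\mathbf 1_{\{|z|\le r\}}/M(z)\big|\le C(|z|/r)^N\qquad\text{for all }z\in\mathbb C^d,
\end{equation}
where the second term is read as zero if $|z|>r$. Consequently
$|T(z)M(z)-1|\le C(|z|/r)^N$ for $|\re z|\le R$.

Since $T$ is a polynomial, we can shift the integral defining $u$ and the integral
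\eqref{eq:error} to the plane $z=t/2+ib$. On this plane $|z|\le r$ is equivalent to
$|b|\le h$, and for $s\ge1$
\begin{equation*}
    |E_{svt}(z)|\le|E_{vt}(z)|=e^{-v|t|^2/4}e^{-v|z|^2/2}.
\end{equation*}
The function $\omega(z)\coloneqq(|z|/r)^{r^2}e^{-|z|^2/2}$ has maximum $e^{-r^2/2}$, and
its integral over the plane is at most $C$. Therefore
\begin{equation}\label{eq:remainder}
    \int(|z|/r)^N|E_{svt}(z)|\dd b\le e^{-v|t|^2/4}\int\omega(z)^v\dd b\le Ce^{-v(|t|^2+R^2)/4}.
\end{equation}
By \eqref{eq:taylor}, the right side bounds both $|u(svt)-u_t(svt)|$ and
$|(u*Q-\varphi_v)(vt)|$, up to a constant. Because $|t|\le R'<R$, it is
$o(\varphi_v(vt))$ and at most $C\sqrt{\delta\varphi_v(vt)}$. This proves (ii) and,
with Lemma~\ref{lem:saddle}, also (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deconv}]
\emph{Lower bound.} Suppose that $\kappa_j<\infty$. If $\kappa_j<\rho^2/2$, there are
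zeros $z$ with $I_j(z)<\rho^2/2$ and $I_j(z)$ arbitrarily close to $\kappa_j$. They
satisfy $|a|+|b|\le\sqrt{2I_j(z)}<\rho$, so Lemma~\ref{lem:zero} applies. If
$\kappa_j=\rho^2/2$, we apply Lemma~\ref{lem:tail} with $\lambda(\theta)$ close to
$\rho$. In both cases $D_j(v)\ge e^{-(\kappa_j+o(1))v}$.

\emph{Upper bound.} Take $u$ from Lemma~\ref{lem:signed} and let
$w\coloneqq(u\mathbf 1_B)*Q\ge0$. By (i), $|w-u*Q|\le C\delta$. For $j=1$, (ii) gives
$|w-\varphi_v|\le C\delta$ on $B$. For $j=2$, it gives
$(\sqrt w-\sqrt{\varphi_v})^2\le C\delta$ on $B$: bound the left side by
$(w-\varphi_v)^2/\varphi_v$ where $\varphi_v\ge\delta$, and by $|w-\varphi_v|$
elsewhere.

Outside $B$ we use $w\le C\varphi_v*Q$. By \eqref{eq:net} with $(\beta,\beta')=(R'',R')$
and Chernoff's bound,
\begin{equation*}
    \int_{B^c}(w+\varphi_v)\le C\sum_{\theta\in\Theta}\big(M(R''\theta)+1\big)e^{-vR''^2/2}\le Ce^{-vR''^2/2}.
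\end{equation*}
The volume of $B$ is polynomial in $v$. In both cases we conclude that
\begin{equation*}
    \big\|w^{1/j}-\varphi_v^{1/j}\big\|_{L^j}^j\le Ce^{-vR''^2/2}.
\end{equation*}
Let $Z\coloneqq\int_Bu=\int w$, and let $\nu$ have density $u\mathbf 1_B/Z$. Then
$\nu*Q$ has density $w/Z$, and
$\|(w/Z)^{1/j}-w^{1/j}\|_{L^j}=|1-Z^{1/j}|\le\|w^{1/j}-\varphi_v^{1/j}\|_{L^j}$. Hence
$\nu$ shows that $D_j(v)\le Ce^{-vR''^2/2}$. It is supported on $B$, and
$R''<\sqrt{2\kappa_j}$ was arbitrary.
\end{proof}

\section{Calibration errors}

\subsection{Expected calibration error}

The pairs $(P_X,Y)$ and $(P_X,Z_X)$ have the same first marginal, so the ECE is their
total variation distance. For a prediction $p=\mathcal N(m,\Sigma)$ with
$\Sigma\preceq V\Id$, define the \emph{padded residual}
\begin{equation*}
    R_V(p,y)\coloneqq y-m+(V\Id-\Sigma)^{1/2}\zeta,
\end{equation*}
where $\zeta\sim\gamma_1$ is independent of everything else. Given $X$, the variable
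$R_V(P_X,Z_X)$ has law $\gamma_V$. The variable $R_V(P_X,Y)$ is $\epsilon$ plus a
function of $(X,\zeta)$. Its law is therefore of the form $\nu*Q$, also after
conditioning on or reweighting by a function of $X$.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
(a) Map $(p,y)$ to $R_v(p,y)$ if $\Sigma\preceq v\Id$, and to an extra symbol otherwise.
This randomized map does not increase total variation. The images of $(P_X,Y)$ and
$(P_X,Z_X)$ are at distance $\Prob(\Sigma_X\preceq v\Id)\,\TV(\nu*Q,\gamma_v)$ for some
$\nu$.

(b) Let $\delta\coloneqq\Delta(\nu*Q,\gamma_v)$, and let $f(X)$ have law $\mu*\gamma_v$.
Take independent $m'\sim\mu*Q$, $U\sim\nu$, $\epsilon\sim Q$, and $G\sim\gamma_v$. The
variable $S'\coloneqq m'+U$ has law $\mu*\nu*Q$, so $\Delta(S',f(X))\le\delta$.

Let $\Pi(\cdot|s)$ be a conditional distribution of $m'$ given $S'=s$. After a change
on a null set, it is concentrated on $s-\operatorname{supp}\nu$ for every $s$. We use
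the independent uniform feature to draw $m_X$ from $\Pi(\cdot|f(X))$. Then
$\Delta\big((f(X),m_X),(S',m')\big)\le\delta$. By data processing, consecutive pairs in
the chain
\begin{equation*}
    (m_X,Y),\qquad(m',m'+U+\epsilon),\qquad(m',m'+G),\qquad(m_X,Z_X)
\end{equation*}
are at distance at most $\delta$. The triangle inequality concludes the proof.
\end{proof}

\begin{remark}
    A strong signal can replace the Gaussian component. Suppose that $f(X)=\tau S$,
    where $S$ has a fixed density, and that an independent feature provides
    $U\sim\nu$. Let $m_X\coloneqq f(X)-U$ and $\Sigma_X\coloneqq v\Id$. By continuity of
    translation in $L^1$, $\TV\big((m_X,U),(f(X),U)\big)\to0$ as $\tau\to\infty$. Hence
    $\limsup_{\tau\to\infty}\ECE\le\TV(\nu*Q,\gamma_v)$ for fixed $v$ and $\nu$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ece}]
All claims except the one about the MSE follow from Theorem~\ref{thm:deconv} and
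Lemma~\ref{lem:reduction}. In (b), couple $Y-m_X$ and $G$ so that they differ with
probability at most $\ECE$. Since $|Y-m_X|\le Cv+|\epsilon|$, both have fourth moment
$O(v^4)$. The Cauchy--Schwarz inequality gives $|\MSE-dv|\le Cv^2\sqrt{\ECE}=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Fix $\eta\in(0,1)$ and let $v\coloneqq(1-\eta)v_\delta$. By Lemma~\ref{lem:reduction}(a)
and Theorem~\ref{thm:deconv}, $\Prob(\Sigma_X\le v)\le\delta/D_1(v)\to0$. Thus
\begin{equation*}
    \MSE\ge\Exp\min\{(Z_X-m_X)^2,v^2\}-v^2\delta
    \ge(1-o(1))\,v\,\Exp\min\{\zeta^2,v\}-o(1)=(1-o(1))v .
\end{equation*}
For the converse, apply Theorem~\ref{thm:ece}(b) with $v=(1+\eta)v_\delta$, noting that a
$2v_\delta$-rich problem is $v$-rich. Finally let $\eta\downarrow0$.
\end{proof}

\subsection{Kernel calibration error}

\begin{proof}[Proof of Theorem~\ref{thm:kce}]
We regard $k$ as a translation-invariant kernel on $\R^q\times\R^d$, where $\R^q$ is the
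space of pairs $x=(m,A)$ with $A$ symmetric. Restricting a function to positive
semidefinite $A$ does not increase its norm.

For a continuous integrable kernel with positive Fourier transform $\hat k$, the space
$\mathcal H$ consists of the continuous $g\in L^2$ with $\int|\hat g|^2/\hat k<\infty$,
and this integral is a constant multiple of $\|g\|_{\mathcal H}^2$
\citep[Theorem~10.12]{Wendland2005}. Here $\hat k(\omega',\omega)$ is proportional to
$(1+|\omega'|^2)^{-(q+1)/2}e^{-|\omega|^2/2}$. Writing $\tilde g(x,\omega)$ for the
Fourier transform in $y$ alone, Plancherel's theorem gives
\begin{equation}\label{eq:norm}
    \|g\|_{\mathcal H}^2\le C\sum_{|\beta|\le q}\iint|\partial_x^\beta\tilde g(x,\omega)|^2e^{|\omega|^2/2}\dd\omega\dd x .
\end{equation}

Fix $\eta>0$, and let $V\coloneqq(1+2\eta)v$ and $L\coloneqq1+4\Exp|m_X|$. Fix smooth,
compactly supported functions $\chi_1,\chi_2$ with values in $[0,1]$ such that
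$\chi_1(m)=1$ for $|m|\le1$, $\chi_2(A)=1$ for $\|A\|_{\mathrm{op}}\le1$, and
$\chi_2(A)=0$ for $\|A\|_{\mathrm{op}}^2\ge1+\eta$. Let
$w(x)\coloneqq\chi_1(m/L)\chi_2(A/\sqrt v)$. By sharpness and Markov's inequality,
$\bar w\coloneqq\Exp w(\phi(P_X))\ge1/4$.

After reweighting by $w/\bar w$, the padded residuals of $Y$ and $Z_X$ have laws $\nu*Q$
and $\gamma_V$. Choose a set $B$ with $\gamma_V(B)-(\nu*Q)(B)\ge D_1(V)$, and replace it
by its intersection with $\{|y|\le V^2\}$. This lowers the difference by at most
$2de^{-V^3/(2d)}$, which is less than $D_1(V)/2$ for large $v$. Define
\begin{equation*}
    g(x,y)\coloneqq w(x)\,\Prob\big(y-m+(V\Id-A^2)^{1/2}\zeta\in B\big),
\end{equation*}
with $g=0$ where $w=0$. Then
\begin{equation*}
    \Exp g(\phi(P_X),Z_X)-\Exp g(\phi(P_X),Y)=\bar w\big(\gamma_V(B)-(\nu*Q)(B)\big)\ge D_1(V)/8 .
\end{equation*}

It remains to bound the norm of $g$. We have
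\begin{equation*}
    \tilde g(x,\omega)=w(x)\,e^{-i\omega\cdot m}\,\widehat{\mathbf 1_B}(\omega)\,
    e^{-\omega^{\mathsf T}(V\Id-A^2)\omega/2},
\end{equation*}
where $|\widehat{\mathbf 1_B}|\le CV^{2d}$. On the support of $w$,
$V\Id-A^2\succeq\eta v\Id\succeq2\Id$. Hence every derivative in \eqref{eq:norm} is
bounded by $v^C(1+|\omega|)^{2q}e^{-|\omega|^2}$. The support of $w$ has volume at most
$v^CL^d$, so $\|g\|_{\mathcal H}\le v^CL^{d/2}\le e^{o(v)}$. By
Theorem~\ref{thm:deconv}, $\KCE\ge e^{-((1+2\eta)\kappa_1+o(1))v}$ for every $\eta>0$.
\end{proof}

\section{Calibration tests}

\subsection{The optimal test}\label{app:histogram}

The histogram test compares square roots of counts, following \citet{Freeman1950}. Let
$\ell\coloneqq\lceil\log n\rceil$. For each $V\in\{1,\dots,\ell^2\}$ proceed as follows.
\begin{enumerate}
    \item Keep the $n_V$ observations with $\Sigma_{X_i}\preceq(V-1)\Id$, and compute their
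    padded residuals $R_V(P_{X_i},Y_i)$ with independent copies of $\zeta$.
    \item Let $L_V\coloneqq\lceil V^{1/2}\ell^{3/4}\rceil$. Divide $[-L_V,L_V)^d$ into cubic
    bins of side $\ell^{-3}$, and use its complement as one more bin.
    \item Let $N_{V,B}$ be the number of padded residuals in bin $B$.
\end{enumerate}
Let $J=\ell^{O(1)}$ be the total number of pairs $(V,B)$. The test rejects if
\begin{equation*}
    \max_{V,B}\Big|\sqrt{N_{V,B}}-\sqrt{n_V\gamma_V(B)}\Big|>\sqrt{J/\alpha}.
\end{equation*}

\begin{lemma}\label{lem:bins}
    Fix $\eta>0$ and let $1\le V\le\ell^2$. Let $\mu$ be the convolution of $\gamma_1$ with
    a probability measure, and suppose that $H^2(\mu,\gamma_V)\ge n^{-1+\eta}$. Then some
    bin $B$ satisfies
    $\big(\sqrt{\mu(B)}-\sqrt{\gamma_V(B)}\big)^2\ge n^{-1+\eta-o(1)}$ as $n\to\infty$,
    uniformly in $V$ and $\mu$.
\end{lemma}

\begin{proof}
The outer bin $B_0$ has $\gamma_V(B_0)\le2de^{-\ell^{3/2}/2}\le n^{-3}$ for large $n$. If
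it contributes at least half of the integral defining $H^2$, then
$\mu(B_0)\ge n^{-1+\eta}/2-n^{-3}$, and we take $B=B_0$.

Otherwise, one of the $\ell^{O(1)}$ integer unit cubes $A\subset[-L_V,L_V)^d$ contributes
at least $n^{-1+\eta-o(1)}$. Let $p$ be the density of $\mu$, and let
$s\coloneqq\sup_A|p-\varphi_V|$ and $q\coloneqq\sup_A\varphi_V$. Since
$L_V/V\le2\ell^{3/4}$, we have $\varphi_V\ge qn^{-o(1)}$ on $A$. The contribution of $A$ is
therefore at most $n^{o(1)}\min\{s,s^2/q\}$. Hence
\begin{equation}\label{eq:cube}
    s\ge s^2/(q+s)\ge n^{-1+\eta-o(1)}.
\end{equation}

By Fourier inversion, the directional derivatives of order $\ell$ of $\varphi_1$ are
bounded by $\Exp|\zeta_1|^\ell\le(2^\ell\ell!)^{1/2}$. The same bound holds for $p$ and
$\varphi_V$, which are mixtures of translates of $\varphi_1$. By Taylor's theorem,
$p-\varphi_V$ differs on $A$ from a polynomial of degree less than $\ell$ by at most
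$2((2d)^\ell/\ell!)^{1/2}\le n^{-3}$.

By A.~A. Markov's inequality, each partial derivative of such a polynomial is bounded on a
unit cube by $2\ell^2$ times its supremum norm there. Thus $p-\varphi_V$ oscillates by
$O(s/\ell+n^{-3})=o(s)$ on each bin in $A$. Some bin $B\subset A$ therefore satisfies
\begin{equation*}
    |\mu(B)-\gamma_V(B)|\ge\ell^{-3d}s/2\qquad\text{and}\qquad
    \mu(B)+\gamma_V(B)\le\ell^{-3d}(2q+s).
\end{equation*}
The claim follows from \eqref{eq:cube} and $(\sqrt x-\sqrt y)^2\ge(x-y)^2/(2x+2y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}(a) and (b)]
(a) The variance of a binomial variable $N$ is at most its mean, so
\begin{equation}\label{eq:binomial}
    \Exp\big(\sqrt N-\sqrt{\Exp N}\big)^2\le1 .
\end{equation}
If the model is calibrated, then given the predictions $N_{V,B}$ is binomial with mean
$n_V\gamma_V(B)$. Markov's inequality and a union bound show that the level is $\alpha$.

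Now let the data follow \eqref{eq:data} and let the model be $v$-sharp. Take
$V=\lceil v\rceil+1$, which is at most $\ell^2$ for large $v$. With probability tending to
one, $n_V\ge n/3$. Given the set of kept indices, the padded residuals are independent with
a common law $\mu=\nu*Q$. This law has $\gamma_1$ as a convolution factor, because
$V\Id-\Sigma_{X_i}\succeq\Id$.

Since $c>\kappa_2$, Theorem~\ref{thm:deconv} gives
$H^2(\mu,\gamma_V)\ge D_2(V)\ge n^{-1+\eta}$ for some $\eta>0$. For the bin from
Lemma~\ref{lem:bins}, \eqref{eq:binomial} shows that the statistic is at least
$n^{\eta/2-o(1)}-O_{\Prob}(1)$. The threshold is $n^{o(1)}$, so the test rejects with
probability tending to one.

(b) Theorem~\ref{thm:deconv} with $j=2$ and Lemma~\ref{lem:reduction}(b) give a model with
$|m_X-f(X)|\le Cv$ and
\begin{equation*}
    H^2\big((P_X,Y),(P_X,Z_X)\big)\le e^{-(\kappa_2-o(1))v}=o(1/n).
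\end{equation*}
The squared Hellinger distance is subadditive over products. Hence samples of size $n$ from
the two laws are at total variation distance $o(1)$. With targets $Z_X$ the model is
calibrated, and the rejection probability is at most $\alpha$.
\end{proof}

\subsection{The kernel test}

The law of the data changes with $n$, so we need a uniform version of the limit theorem
for degenerate U-statistics. We prove it by Lindeberg's replacement method.

\begin{lemma}\label{lem:clt}
    Fix $\eta\in(0,1/2)$. Let $W$ be a centred Gaussian element of a separable Hilbert
    space whose covariance $\Gamma=\Gamma_n$ satisfies $\tr\Gamma\le4$ and
    $\|\Gamma\|_{\mathrm{op}}\ge n^{-o(1)}$. Let $\xi_1,\dots,\xi_n$ be independent and
    identically distributed with $\|\xi_i\|\le4$, mean $\mu$, and covariance $\Gamma'$,
    where
    \begin{equation*}
        \sqrt n\|\mu\|+\|\Gamma'-\Gamma\|_{\mathrm{op}}+|\tr\Gamma'-\tr\Gamma|\le n^{-\eta}.
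    \end{equation*}
    Then the Kolmogorov distance between $T_n=(n-1)^{-1}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle$
    and $\|W\|^2-\tr\Gamma$ tends to zero, uniformly over all such laws of the $\xi_i$.
\end{lemma}

\begin{proof}
Let $S\coloneqq n^{-1/2}\sum_i(\xi_i-\mu)$. From
\begin{equation}\label{eq:expansion}
    T_n=\frac n{n-1}\Big(\|S+\sqrt n\mu\|^2-\frac1n\sum_i\|\xi_i\|^2\Big)
\end{equation}
we get $\Exp\big|T_n-\|S\|^2+\tr\Gamma\big|\le Cn^{-\eta}$. Put $\tau\coloneqq n^{-\eta/4}$.
Then $T_n$ is within $\tau$ of $\|S\|^2-\tr\Gamma$ with probability tending to one.

Fix a smooth non-increasing $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.
For $s\le\log n$ let $F(x)\coloneqq\chi((\|x\|^2-s)/\tau)$. Its derivatives vanish unless
$\|x\|^2\le s+\tau$. The Hessian has the form $a(x)\Id+b(x)\,x\otimes x$ with
$|a(x)|+|b(x)|\|x\|^2\le C\tau^{-2}\log n$. The third derivative has norm at most
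$C\tau^{-3}\log^{3/2}n$.

We replace the summands of $S$ one at a time by independent copies of $W/\sqrt n$, and
expand to second order. The first-order terms have mean zero. By the form of the Hessian,
the difference of the second-order terms is controlled by $|\tr(\Gamma'-\Gamma)|$ and
$\|\Gamma'-\Gamma\|_{\mathrm{op}}$. Third moments are bounded. Hence
\begin{equation*}
    |\Exp F(S)-\Exp F(W)|\le C\log^{3/2}n\,\big(\tau^{-2}n^{-\eta}+\tau^{-3}n^{-1/2}\big)\to0 .
\end{equation*}
For $s>\log n$, both expectations are $1-O(1/\log n)$ by Markov's inequality.

Finally, $\|W\|^2$ is the sum of $\|\Gamma\|_{\mathrm{op}}$ times a squared standard normal
variable and an independent term. It therefore falls into any interval of length $4\tau$
with probability at most $C(\tau/\|\Gamma\|_{\mathrm{op}})^{1/2}\to0$. This removes both
the smoothing and the approximation of $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tests}(c) and (d)]
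The vectors in \eqref{eq:statistic} satisfy $\|\xi_i\|\le2$, and their mean $\mu$ has norm
$\KCE$.

(c) By Theorem~\ref{thm:kce}, $\sqrt n\|\mu\|\to\infty$. Since $\Exp\|S\|^2\le4$,
\eqref{eq:expansion} shows that $T_n\to\infty$ in probability. Given the data, $T_n^*$ has
mean zero and variance at most $2\cdot16^2\,n/(n-1)$. By Chebyshev's inequality the
threshold is bounded.

(d) Take the model of Theorem~\ref{thm:ece}(b), which is moderate. Let $\Gamma$ be the
covariance that $\xi_i$ would have if the targets were $Z_X$. In that case its mean would be
zero.

We first bound $\|\Gamma\|_{\mathrm{op}}$. By Markov's inequality and a covering argument,
there is a point $m_0$ with $\Prob(|m_X-m_0|\le1)\ge e^{-o(v)}$. Evaluating $\Gamma$ at the
unit vector $k\big((\mathcal N(m_0,v\Id),m_0),\cdot\big)$ gives
\begin{equation*}
    \|\Gamma\|_{\mathrm{op}}\ge\Exp\Big[e^{-2|m_X-m_0|}
    \operatorname{Var}\big(e^{-|Z_X-m_0|^2/2}\,\big|\,m_X\big)\Big].
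\end{equation*}
If $|m_X-m_0|\le1$, the conditional second moment is at least $v^{-d/2}/C$ and the squared
conditional mean is at most $Cv^{-d}$. Hence
$\|\Gamma\|_{\mathrm{op}}\ge e^{-o(v)}=n^{-o(1)}$.

The laws of $\xi_i$ under the targets $Y$ and $Z_X$ are at total variation distance at most
$\ECE$. Thus $\|\mu\|$, $\|\Gamma'-\Gamma\|_{\mathrm{op}}$, and $|\tr\Gamma'-\tr\Gamma|$ are
all $O(\ECE)$. Since $c<2\kappa_1$, we have $\sqrt n\,\ECE\le n^{-2\eta}$ for some
$\eta\in(0,1/2)$. Lemma~\ref{lem:clt} therefore applies to $T_n$.

The resampled vectors have mean zero and norm at most $4$. Their covariance is the empirical
covariance of bounded vectors. It differs from $\Gamma'$ by $O_{\Prob}(n^{-1/2})$ in
Hilbert--Schmidt norm, and its trace differs from $\tr\Gamma'$ by $O_{\Prob}(n^{-1/2})$. With
probability tending to one, Lemma~\ref{lem:clt} thus also applies to $T_n^*$ given the data.

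The variable $\|W\|^2-\tr\Gamma$ has a continuous law. For every small $\beta>0$, the
threshold of the test hence lies between its quantiles of orders $1-\alpha-\beta$ and
$1-\alpha+\beta$ with probability tending to one. The rejection probability tends to $\alpha$.
\end{proof}

\section{Predicting mixtures}

\begin{proof}[Proof of Proposition~\ref{prop:ensemble}]
Since $M(i\pi l)=0$, we have $\Exp[e^{i\pi lY}|P_X]=0$ for all integers $l\ne0$. For a
prediction $\sum_{s=1}^Kw_s\mathcal N(m_s,v)$, the corresponding expectation is
$c_le^{-\pi^2l^2v/2}$, where $c_l\coloneqq\sum_sw_se^{i\pi lm_s}$. The Toeplitz matrix
$(c_{l-l'})_{0\le l,l'\le K}$ has unit diagonal and rank at most $K$. It is singular, so it
is not strictly diagonally dominant. Hence $|c_l|\ge1/K$ for some $1\le l\le K$, and
\begin{equation*}
    2\,\TV\big(\Prob(Y|P_X),P_X\big)\ge e^{-\pi^2K^2v/2}/K\qquad\text{almost surely}.
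\end{equation*}

For the converse, write $\epsilon=\epsilon_0+\epsilon_1$ with independent terms, where
$\epsilon_0$ is uniform on the points $-1+(2s-1)/K$, $s=1,\dots,K$, and $\epsilon_1$ is
uniform on $[-1/K,1/K]$. The noise $\epsilon_1$ has $\kappa_1=\pi^2K^2/2$. We apply
Theorem~\ref{thm:ece}(b) to the target $f(X)+\epsilon_1$ and convolve each prediction with
the law of $\epsilon_0$. Adding the independent term $\epsilon_0$ to both the target and
$Z_X$ does not increase the ECE.
\end{proof}

\end{document}
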